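# Sharp Variance Bounds for Importance Sampling with Proposals Learned from Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proposal for importance sampling can be learned from $N$ steps of a Markov chain by mixing a kernel density estimator (KDE) with a defensive density. Aeckerle-Willems, Klebanov and Weissmann bounded the resulting variance inflation by $O(N^{-1/(d+4)})$ under a spectral gap and by $O(N^{-1/(2d+4)})$ under geometric drift. We determine how far such bounds can be improved. We consider bounded integrands, targets with two Sobolev derivatives, and chains with a small set and a drift of order $V^\alpha$. The worst case is taken over the chain, the target $p$ and the defensive density $\varphi$, with $p/\varphi$ bounded in $L^2$.

For $d\ge2$, the minimax inflation has order $N^{-2\alpha/(d+4)}$ if $\alpha\le1/2$, order $N^{-1/(d+2/\alpha)}$ if $1/2\le\alpha<1$, and order $(\log N/N)^{1/(d+2)}$ under geometric drift. A spectral gap removes the logarithm. We also settle $d=1$. The lower bounds cover every rule that sees the path and the target density along it, and a defensive KDE attains them. We further show that the KDE has integrated variance $O(1/(Nh^d))$ whenever $\alpha\ge1/2$, which answers a question of those authors. Dependence thus continues to slow down proposal learning after it has stopped affecting the mean integrated squared error rate.

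**Keywords.** Importance sampling • minimax lower bounds • drift conditions • defensive mixtures • Markov chain Monte Carlo

**2020 Mathematics Subject Classification.** 65C05 • 65C40 • 62G07 • 62C20

## 1. Introduction

Bayesian computation often comes down to evaluating $\mathcal I(f)=\int fp$ for a target distribution $P$ with density $p>0$ on $\mathbb R^d$. One approach has two stages. A Markov chain $Z_1,\dots,Z_N$ with invariant law $P$ is used to learn a proposal $\hat Q$ with density $\hat q$. Conditionally independent draws $X_1,\dots,X_n\sim\hat Q$ then give the importance sampling (IS) estimator
$$\mathcal I_n(f)=\frac1n\sum_{j=1}^n\frac{p(X_j)}{\hat q(X_j)}f(X_j).$$

Aeckerle-Willems, Klebanov and Weissmann (2026), henceforth AKW, analyze the defensive KDE proposal
$$\hat q_{N,\delta}=(1-\delta)\hat q_N+\delta\varphi,\qquad \hat q_N=\frac1N\sum_{i=1}^NK_h(Z_i,\cdot),\qquad K_h(z,x)=h^{-d}K\Big(\frac{z-x}h\Big).\tag{1.1}$$
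They bound the *variance inflation* $n\operatorname{Var}[\mathcal I_n(f)]-\operatorname{Var}_P[f]$ by a multiple of $\delta+\delta^{-1}\mathsf{MISE}(\hat q_N)^{1/2}$, where $\mathsf{MISE}$ is the mean integrated squared error. This gives $O(N^{-1/(d+4)})$ for stationary chains with a spectral gap and $O(N^{-1/(2d+4)})$ under geometric drift. The second rate rests on an integrated variance bound of order $1/(Nh^{2d})$, and they ask whether the i.i.d. order $1/(Nh^d)$ can be recovered.

This argument suggests that dependence ceases to matter once the KDE has its i.i.d. accuracy. We show that it still matters. A chain can hide small modes by entering them rarely and staying for a long time. Such modes barely affect the $\mathsf{MISE}$, but a proposal must spend mass on every place where one might be.

**Contributions.** We work with the drift conditions $T[V]\le V-cV^\alpha$ outside a small set, for $0<\alpha\le1$. The case $\alpha=1$ is geometric drift. Section 3 defines the model classes.

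**(C1) Lower bounds for arbitrary learned proposals.** For $d\ge2$, every rule based on the path and the density values along it has worst-case inflation at least of order
$$N^{-2\alpha/(d+4)}\ \ (\alpha\le\tfrac12),\qquad N^{-1/(d+2/\alpha)}\ \ (\tfrac12\le\alpha<1),\qquad(\log N/N)^{1/(d+2)}\ \ (\alpha=1).$$
For $d=1$ there is a further change of exponent at $\alpha=2/3$. For $\alpha<1$, the hard examples are independence Metropolis–Hastings samplers.

**(C2) The i.i.d. KDE bound without stationarity.** The integrated variance is $O(1/(Nh^d))$ for every $\alpha\ge1/2$. This answers the question of AKW under a weaker drift condition and without their kernel moment condition.

**(C3) Matching upper bounds.** For bounded integrands, a suitably tuned defensive KDE attains all rates in (C1), including the logarithm. The rate $N^{-1/(d+4)}$ and the tuning $h=\delta=N^{-1/(d+4)}$ of AKW turn out to be minimax at $\alpha=1/2$. Under geometric drift and for $d\ge2$, their exponent $1/(2d+4)$ can be doubled, at the cost of a logarithm that no such rule can remove.

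**Outline.** Sections 2 and 3 cover earlier work and notation. Section 4 proves the lower bounds, and Section 5 the KDE bounds. Section 6 proves the matching upper bounds and states the minimax theorem. Two auxiliary proofs are deferred to Appendix A.

## 2. Related Work

Defensive mixtures go back to Hesterberg (1995) and Owen and Zhou (2000). Kernel proposals were studied by Zhang (1996) and Delyon and Portier (2021), and proposals fitted to Markov chain output by Botev et al. (2013). Beh and Morio (2026) analyze defensive nonparametric proposals in high dimension, with the learned density held fixed. The closest work is AKW. Its lower bound (Proposition 4.4) concerns an undefended Gaussian KDE with independent input and has size $2^{-N}$. We know of no earlier minimax rates for the IS variance as a function of the drift of the auxiliary chain.

For stationary sequences with summable $\beta$-mixing coefficients, the i.i.d. order of the integrated variance is due to Viennet (1997); see also Dedecker and Merlevède (2017). Contribution (C2) is a non-stationary counterpart obtained by standard regeneration arguments, which Azaïs et al. (2018) also apply to KDEs. The weight functions in Lemma 6.1 are modeled on Viennet's covariance inequality. Sköld and Roberts (2003) describe how rejections inflate the variance of a KDE.

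Polynomial drift conditions and their return-time moments were developed by Jarner and Roberts (2002) and Douc et al. (2004). From the former we take the use of a power of the weight as a drift function for the independence sampler. Bressan et al. (2018) use rarely entered states to obtain lower bounds for stationary probabilities. Our geometric example uses excursions of deterministic length, in the spirit of Häggström (2005). Kontoyiannis and Meyn (2012) discuss geometric ergodicity without a spectral gap.

For independent data, Kamath et al. (2015) study $\chi^2$ risk on finite alphabets. Widely scattered bumps are a familiar device in lower bounds on $\mathbb R^d$ (Goldenshluger and Lepski, 2014).

## 3. Setup and Notation

Norms $\|\cdot\|_q$ refer to Lebesgue measure. Fix $d\ge1$ and $L\ge2$.

**Assumption 3.1 (Target and defensive density).** The probability densities $p$ and $\varphi$ are strictly positive, and
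$$\|p\|_{W^{2,1}}+\|p\|_{W^{2,2}}\le L,\qquad\|p/\varphi\|_2\le L.$$

For bounded $f$, these are the norms through which $p$ and $\varphi$ enter the defensive bounds of AKW. Hölder's inequality gives
$$\int p^{2/3}\le\|p/\varphi\|_2^{2/3}\le L.\tag{3.1}$$

**Assumption 3.2 (Drift of order $\alpha\in(0,1]$).** The chain has transition kernel $T$ and invariant law $P$. There are a set $J$, a probability measure $\nu$ and a function $V:\mathbb R^d\to[1,\infty)$ such that:

- **(SSC)** $T(x,\cdot)\ge\nu/L$ for $x\in J$.
- **(DC$_\alpha$)** $T[V]\le V-V^\alpha/L$ outside $J$, $T[V]\le L$ on $J$, and $\mathbb EV(Z_1)\le L$.

The condition weakens as $\alpha$ decreases. For $\alpha=1$ it is (SSC) and (DC) of AKW, Assumption 5.7, with the constants merged. We never impose their kernel moment condition (KMC).

**Assumption 3.3 (Spectral gap).** The chain is stationary with law $P$ and has pseudo spectral gap at least $1/L$ in the sense of Paulin (2015). This includes independent sampling.

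A *model* consists of $p$, $\varphi$ and the law of the chain. The class $\mathcal M_\alpha$ contains the models satisfying Assumptions 3.1 and 3.2. The benchmark class $\mathcal M_{\rm gap}$ contains those satisfying Assumptions 3.1 and 3.3. A *learner* is a measurable, possibly randomized rule that maps $\varphi$ and $(Z_i,p(Z_i))_{i\le N}$ to a positive probability density $\hat q$.

We measure its performance by
$$\Delta(\hat q)=\sup_{|f|\le1}\big(n\operatorname{Var}[\mathcal I_n(f)]-\operatorname{Var}_P[f]\big)=\sup_{|f|\le1}\mathbb E\int f^2p\Big(\frac p{\hat q}-1\Big).$$
The equality follows from conditional unbiasedness. With $\chi^2(p\|q)=\int(p-q)^2/q$, we have
$$\mathbb E\chi^2(p\|\hat q)\le\Delta(\hat q)\le\mathbb E\int p\Big(\frac p{\hat q}-1\Big)_+,\tag{3.2}$$
where the left side corresponds to $f\equiv1$.

Define
$$\kappa(\alpha)=\min\Big\{\frac{2\alpha}{d+4},\ \frac{\alpha}{\alpha d+2},\ \frac{2\alpha}{\alpha(d+4)+2}\Big\},\qquad
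R=\begin{cases}N^{-\kappa(\alpha)}&\text{for }\mathcal M_\alpha,\ \alpha<1,\\(\log N/N)^{\kappa(1)}&\text{for }\mathcal M_1,\\N^{-\kappa(1)}&\text{for }\mathcal M_{\rm gap}.\end{cases}\tag{3.3}$$
Put $t=(2-1/\alpha)_+$ and $u=\min(t,d/2)$, reading $\alpha=1$ for $\mathcal M_{\rm gap}$. Then
$$1/\kappa(\alpha)=d+4-t-u\qquad\text{for }\alpha\ge1/2.\tag{3.4}$$

The kernel $K\in L^2$ is a probability density with mean zero and finite second moment, and $0<h\le1$. Let $p_h=\int K_h(z,\cdot)p(z)\,dz$. The classical bias bound (AKW, Proposition 5.3) is
$$\|p_h-p\|_1+\|p_h-p\|_2\le Ch^2.\tag{3.5}$$
Unless stated otherwise, positive constants $c,C$ and the meaning of "large $N$" depend only on $d,\alpha,L,K$.

## 4. Lower bounds for IS with learned proposals

In Sections 4.1–4.3, constants depend only on $d$ and $\alpha$, and $N$ is large.

**Theorem 4.1 (Lower bound).** *Let $\mathcal M$ be $\mathcal M_\alpha$ or $\mathcal M_{\rm gap}$, with $L\ge L_0(d,\alpha)$. For all large $N$ and every learner, some model in $\mathcal M$ satisfies*
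$$\mathbb P\big(\chi^2(p\|\hat q)\ge cR\big)\ge\tfrac12.$$
*For $\alpha<1$, the chain can be taken to be an independence Metropolis–Hastings sampler whose proposal is known to the learner.*

The proof occupies the next three subsections. We first construct the targets and then chains that reveal little about them.

### 4.1. Targets with hidden modes

We place $k$ modes, each of mass $m$ and width $w$, among $kM$ possible locations. Choose $w$ and $k$ from Table 4.1 and set
$$m=\varepsilon R^2(w^d/k)^{1/2},\qquad\mu=km,\qquad M=1024\,\big\lceil R^{-2}/(kw^d)\big\rceil.$$
The small constant $\varepsilon=\varepsilon(d)$ is fixed in Section 4.3.

**Table 4.1:** Parameters of the construction. The last three columns give orders of magnitude.

| Regime | $w$ | $k$ | $m/\varepsilon$ | $\mu/\varepsilon$ | $kM$ |
|---|---|---|---|---|---|
| I: $\alpha\le1/2$ | $R$ | $1$ | $R^{(d+4)/2}$ | $R^{(d+4)/2}$ | $R^{-d-2}$ |
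| II: $0<t\le d/2$ | $R$ | $\lceil R^{-d}\rceil$ | $R^{d+2}$ | $R^2$ | $R^{-d-2}$ |
| III: $t>d/2$ (so $d=1$) | $R^{1/2}$ | $\lceil R^{-5/2}\rceil$ | $R^{7/2}$ | $R$ | $R^{-5/2}$ |

Let $D\subset[0,\infty)^d$ be a union of $kM$ disjoint cubes of side $w$, called *cells*. Its volume is $|D|\asymp R^{-2}$. Fix a smooth probability density $\psi$ with compact support in $(0,1)^d$, and let $\psi_B$ be its rescaling to a probability density on the cell $B$. With $\phi$ the standard normal density, define
$$p_0=(1-N^{-2})\,\psi(\cdot+\mathbf 1)+N^{-2}\phi,\qquad p_S=(1-\mu)p_0+m\sum_{B\in S}\psi_B,$$
where $S$ is any set of $k$ cells. The corresponding laws satisfy $P_0(D)\le N^{-2}$ and $P_S(D)\le2\mu$.

The sum of the modes has $L^2$ norm $\varepsilon R^2\|\psi\|_2$. Its $W^{2,2}$ norm is at most $CR^2w^{-2}\le C$, and its $W^{2,1}$ norm is at most $C\mu w^{-2}\le C$. Hence Assumption 3.1 holds for large $L$ whenever
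$$\|p_0/\varphi\|_2\le C\qquad\text{and}\qquad\varphi\ge cR^2\ \text{ on }D.\tag{4.1}$$
We take $\varphi$ to be the average of the standard multivariate Cauchy density and the uniform density on $D$. It satisfies (4.1) and does not depend on $S$.

Say that a family of chains indexed by $S$ *probes sparsely* if it can be generated from a random input $U$, whose law does not depend on $S$, so that for some set of cells $\Gamma=\Gamma(U)$:

1. $\mathbb P(B\in\Gamma)\le1/16$ for every cell $B$;
2. $(Z_i,p_S(Z_i))_{i\le N}$ is a function of $(U,S\cap\Gamma)$.

**Lemma 4.2 (Cost of hidden modes).** *If the chains probe sparsely, then for every learner there is an $S$ such that, with probability at least $1/2$,*
$$\chi^2(p_S\|\hat q)\ge\frac{\mu\sqrt M}{256}=\frac{\varepsilon R^2|D|^{1/2}}{256}.$$

**Proof.** By the Cauchy–Schwarz inequality, every set $F$ of positive volume satisfies
$$\int_F\frac{(p_S-\hat q)^2}{\hat q}\ge\frac{(P_S(F)-\hat Q(F))^2}{\hat Q(F)}.\tag{4.2}$$
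Include the learner's randomization in $U$, and draw $S$ uniformly and independently of $U$. By Markov's inequality, with probability at least $3/4$ we have both $|\Gamma|\le kM/2$ and $|S\cap\Gamma|\le k/2$.

Condition on such a value of $(U,S\cap\Gamma)$. Then $\hat q$ is fixed, and $S\setminus\Gamma$ is a uniform subset of the unprobed cells, of a fixed size at least $k/2$.

If $\hat Q(D)\ge\mu\sqrt M$, then $\hat Q(D)\ge2P_S(D)$, and (4.2) gives $\chi^2\ge\mu\sqrt M/4$.

Otherwise call a cell *heavy* if $\hat Q(B)>16m/\sqrt M$. There are at most $kM/16$ heavy cells, so they form at most one eighth of the unprobed cells. By Markov's inequality, with conditional probability at least $3/4$, at most half of $S\setminus\Gamma$ is heavy. In that case at least $k/4$ cells satisfy
$$P_S(B)\ge m,\qquad\hat Q(B)\le16m/\sqrt M\le m/2.$$
By (4.2), each contributes at least $m\sqrt M/64$ to $\chi^2$.

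The claimed bound therefore holds with probability at least $9/16$ on average over $S$, and hence for some $S$. ∎

Since $|D|\asymp R^{-2}$, it remains to find sparsely probing chains in each class.

### 4.2. Independence samplers with polynomial drift

Let $\alpha<1$, $r=1/(1-\alpha)$ and $a=r-1$. In regimes I, II and III, respectively,
$$N=R^{-(d+4)/(2\alpha)},\qquad N=R^{-d-2-2/a},\qquad N=R^{-7/2-1/a}.$$
Table 4.1 therefore gives, in each regime,
$$\eta:=\frac{kM}{32N}\to0,\qquad\mu(Nm)^a\le C.\tag{4.3}$$

Let $g=(1-\eta)p_0+\eta\mathbf 1_D/|D|$ and $W=p_S/g$. Draw independent proposals $Y_i\sim g$ and start at $Z_1=Y_1$. From $Z_i$, move to $Y_{i+1}$ with probability $\min(1,W(Y_{i+1})/W(Z_i))$, and otherwise stay. This chain is reversible with respect to $P_S$.

*Sparse probing.* Let $U$ consist of the proposals and the acceptance variables, and let $\Gamma$ contain the cells hit by $Y_1,\dots,Y_N$. The values $p_S(Y_i)$, and hence the path, are determined by $(U,S\cap\Gamma)$. Also,
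$$\mathbb P(B\in\Gamma)\le N\Big(\frac\eta{kM}+N^{-2}\Big)\le\frac1{16}.$$

*Drift and minorization.* Outside $D$ we have $W=(1-\mu)/(1-\eta)\in[1/2,2]$. Everywhere, $W\le2+32\|\psi\|_\infty Nm$. Put $V=\max(1,W)^r$. By (4.3),
$$\int gV\le1+\int p_SW^a\le1+2^a+2\mu(2+CNm)^a\le\Lambda$$
for a constant $\Lambda$. In particular, $\mathbb EV(Z_1)\le\Lambda$.

Choose $H\ge4$ with $H^a\ge16\Lambda$, and let $J=\{W\le H\}$. Suppose $x\notin J$. A proposal falls outside $D$ with probability at least $1/2$. It is then accepted with probability at least $1/(2W(x))$, and acceptance reduces $V$ by at least $V(x)/2$. Proposals in $D$ increase the expectation of $V$ by at most $\Lambda$. Since $V(x)/W(x)=V(x)^\alpha\ge H^a$,
$$T[V](x)-V(x)\le\Lambda-\tfrac18V(x)^\alpha\le-\tfrac1{16}V(x)^\alpha.$$
For $x\in J$, we have $T[V](x)\le H^r+\Lambda$ and $T(x,\cdot)\ge\nu/(4H)$, where $\nu$ is $g$ conditioned on $D^c$. Assumption 3.2 thus holds for large $L$.

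### 4.3. Geometric drift and independent samples

For $\mathcal M_1$ and $\mathcal M_{\rm gap}$ we are in regime II or III, so $M\mu\le C\varepsilon$. Moreover, $Nm\asymp\varepsilon\log N$ for $\mathcal M_1$ and $Nm\asymp\varepsilon$ for $\mathcal M_{\rm gap}$. Put $\ell=\lceil64Nm\rceil$. Since $\mu\le N^{-1/(d+3)}$, we can fix $\varepsilon$ so small that
$$2M\mu\le1,\qquad2^\ell\mu\to0,\qquad\text{and }\ \ell=1\text{ for }\mathcal M_{\rm gap}.\tag{4.4}$$

Cut every cell $B$ into slabs $B_1,\dots,B_\ell$ of equal $\psi_B$-mass, and let $\pi_{B,j}$ be $\psi_B$ conditioned on $B_j$. Define
$$\nu=\frac{(1-\mu)P_0+(m/\ell)\sum_{B\in S}\pi_{B,1}}{1-\mu+\mu/\ell}.$$
Start the chain from $\nu$. From $x\in B_j$ with $B\in S$ and $j<\ell$, draw the next state from $\pi_{B,j+1}$ with probability $m\psi_B(x)/p_S(x)$. In all other cases, draw it from $\nu$.

Under $P_S$, one step sends mass $m/\ell$ to each $\pi_{B,j}$ with $B\in S$ and $j\ge2$. It sends the remaining mass $1-\mu+\mu/\ell$ to $\nu$. Hence $P_S$ is invariant. If $\ell=1$, the states are independent with law $P_S$, and Assumption 3.3 holds.

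*Drift and minorization.* Put $V=2^{\ell-j+1}$ on $B_j$ for $B\in S$ and $j<\ell$, and $V=1$ elsewhere. Let $J=\{V=1\}$. Since $\nu\le2P_S$, (4.4) gives
$$\int V\,d\nu\le1+4\cdot2^\ell\mu\le2.$$
On $J$ we have $T(x,\cdot)=\nu$. Outside $J$ we have $V\ge4$, so $T[V]\le\max(V/2,2)=V/2$. Assumption 3.2 holds with $\alpha=1$.

*Sparse probing.* At each time, independently, draw $Y_i\sim P_0$ and select at most one of the $kM$ cells, each with probability
$$\eta_0=\frac{m/\ell}{1-\mu+\mu/\ell}\le\frac{2m}\ell.$$
This is possible by (4.4). When a draw from $\nu$ is needed, use $\pi_{B,1}$ if a cell $B\in S$ was selected, and use $Y_i$ otherwise.

Let $U$ contain these variables and the uniform variables that drive the remaining draws. Let $\Gamma$ contain the cells that are selected or hit by some $Y_i$ up to time $N$. The path visits no cell outside $\Gamma$. Both the path and its density values depend on $S$ only through $S\cap\Gamma$. Finally,
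$$\mathbb P(B\in\Gamma)\le2Nm/\ell+1/N\le1/16.$$
Together with Lemma 4.2, Sections 4.2 and 4.3 prove Theorem 4.1. ∎

In both constructions, the initial law is within $o(1)$ of $P_S$ in total variation. The lower bounds are therefore not caused by a poor starting point.

### 4.4. Fixed defensive densities

The density $\varphi$ above depends on $N$. The next result shows that the polynomial exponents do not rely on this. Part (b) includes Gaussian kernels with a Cauchy defensive component.

**Proposition 4.3.** *Let $L$, and then $N$, be sufficiently large.*

*(a) Let $d\ge2$, $\alpha<1$ and $\varphi(x)\propto(2+\|x\|)^{-d}\log^{-2}(2+\|x\|)$. With this fixed $\varphi$, Theorem 4.1 holds with $R/\log N$ in place of $R$.*

*(b) Let $\alpha\le1/2$. Fix $\varphi(x)\asymp(1+\|x\|)^{-\gamma}$ with $\gamma>d$, and suppose $K(x)\le Ce^{-c\|x\|}$. Some model in $\mathcal M_\alpha$ with this $\varphi$ satisfies*
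$$\inf_{0<h\le1,\ 0<\delta<1}\chi^2(p\|\hat q_{N,\delta})\ge cR$$
*with probability at least $1/2$. Here constants may also depend on $\varphi$ and $K$.*

**Proof.** (a) Replace $R^{-2}$ by $(R\log N)^{-2}$ in the definition of $M$, and pack the cells into $[0,C|D|^{1/d}]^d$. Then $|D|\asymp(R\log N)^{-2}$, so (4.1) holds. Condition (4.3) remains valid, and Lemma 4.2 applies.

(b) Use regime I with $M=1$, and put the single cell $D$ at $R^{-2/\gamma}\mathbf 1$. Then $\varphi\asymp R^2$ on $D$. Conditions (4.1) and (4.3) hold, so the sampler of Section 4.2 gives a model in $\mathcal M_\alpha$.

With probability at least $15/16$, the whole path lies in $[-1,0]^d$. On this event, the decay of $K$ gives $\hat q_N\le R^3$ on $D$ for all $h\le1$. If $\delta\le R$, then $\hat Q(D)\le Cw^dR^3$, and (4.2) yields
$$\chi^2\ge\frac{m^2}{Cw^dR^3}-4\mu\ge cR.$$
If $\delta>R$, then (4.2) with $F=[0,1]^d$ yields $\chi^2\ge c\delta-2N^{-2}\ge c'R$. ∎

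## 5. MIAE and MISE bounds for KDE under drift conditions

We use the usual splitting construction (Meyn and Tweedie, 2009, Chapters 5 and 10). At each time $i$ with $Z_i\in J$, the chain *regenerates* with probability $1/L$, and then $Z_{i+1}\sim\nu$.

Let $\tau_0<\tau_1<\cdots$ be the regeneration times. Lemma 5.1 shows that they are finite from every starting point, so the chain is Harris recurrent. The *tours* $(Z_i)_{\tau_{j-1}<i\le\tau_j}$, $j\ge1$, are i.i.d. From now on, $\ell=\tau_1-\tau_0$, and $\sum_{\rm tour}$ denotes summation over the first tour. Kac's formula states that
$$\mathbb E\sum_{\rm tour}f(Z_i)=\mathbb E[\ell]\int f\,dP\tag{5.1}$$
for nonnegative or $P$-integrable $f$.

**Lemma 5.1 (Tour lengths).** *Under Assumption 3.2, regeneration occurs almost surely from every starting point. If $1<r<\infty$ and $1-1/r\le\alpha$, then*
$$\mathbb E\tau_0^r+\mathbb E\ell^r\le(Cr)^r,$$
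*where $C$ depends only on $L$.*

**Proof.** See Appendix A. ∎

**Lemma 5.2 (Vector-valued sums).** *Suppose Assumption 3.2 holds. Let $1<r\le2$, and let $\Phi$ be a $P$-integrable map into a separable Hilbert space, with mean $\bar\Phi$. Put $\Sigma=\sum_{\rm tour}(\|\Phi(Z_i)\|+\|\bar\Phi\|)$. Then*
$$\mathbb E\Big\|\sum_{\tau_0<i\le N}(\Phi(Z_i)-\bar\Phi)\Big\|^r\le C_rN\,\mathbb E\Sigma^r.$$

**Proof.** Let $\Xi_j$ be the sum of $\Phi-\bar\Phi$ over tour $j$, and let $\Sigma_j$ be the corresponding copy of $\Sigma$. The $\Xi_j$ are i.i.d., centered by (5.1), and satisfy $\|\Xi_j\|\le\Sigma_j$. The norm in the statement is at most
$$\max_{j\le N}\|\Xi_1+\dots+\Xi_j\|+\max_{j\le N}\Sigma_j.$$
By Doob's inequality and symmetrization, the $r$-th moment of the first term is at most
$$C_r\,\mathbb E\Big(\sum_{j\le N}\|\Xi_j\|^2\Big)^{r/2}\le C_rN\,\mathbb E\Sigma^r.$$
That of the second term is at most $N\,\mathbb E\Sigma^r$. ∎

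We split the stochastic KDE error as
$$\hat q_N-p_h=e_0+e_1,\qquad e_0=\frac1N\sum_{i\le\tau_0\wedge N}\big(K_h(Z_i,\cdot)-p_h\big).\tag{5.2}$$
Lemma 5.1 gives $\mathbb E\|e_0\|_1\le2\mathbb E\tau_0/N\le C/N$.

**Theorem 5.3 (Stochastic KDE error).** *Suppose Assumption 3.2 holds.*

*(a) With $\alpha'=\min(\alpha,1/2)$ and $r=1/(1-\alpha')$,*
$$\big(\mathbb E\|\hat q_N-p_h\|_2^r\big)^{1/r}\le CN^{-\alpha'}h^{-d/2}.$$
*In particular, $\mathbb E\|\hat q_N-p_h\|_2^2\le C/(Nh^d)$ for $\alpha\ge1/2$.*

*(b) Suppose $p(x)\le C_p(1+\|x\|)^{-\beta}$ and $\int(1+\|x\|)^\beta K(x)^2dx<\infty$ for some $\beta>2d$. If $2-1/\alpha>d/(\beta-d)$, which includes $\alpha=1$, then*
$$\mathbb E\|\hat q_N-p_h\|_1\le C(Nh^d)^{-1/2},$$
*where $C$ also depends on $C_p$ and $\beta$.*

**Proof.** (a) Apply Lemma 5.2 in $L^2$ to $\Phi(z)=K_h(z,\cdot)$. We have
$$\Sigma\le2\ell h^{-d/2}\|K\|_2,\qquad\|e_0\|_2\le2\tau_0h^{-d/2}\|K\|_2/N.$$
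The claim follows from Lemma 5.1 and $1/r-1=-\alpha'$.

(b) Decreasing $\alpha$ slightly if necessary, assume $\alpha<1$. Put $a=\alpha/(1-\alpha)$, so that $1/a+t=1$, and choose $s$ with $d<s<t(\beta-d)$. Use the same $\Phi$ in the space $L^2((1+\|x\|)^sdx)$, whose norm dominates $c\|\cdot\|_1$. In this space, $\|\Phi(z)\|^2\le Ch^{-d}(1+\|z\|)^s$ and $\|\bar\Phi\|^2\le Ch^{-d}$. The Cauchy–Schwarz and Young inequalities give
$$\Sigma^2\le Ch^{-d}\ell\sum_{\rm tour}(1+\|Z_i\|)^s\le Ch^{-d}\Big(\ell^{1+a}+\sum_{\rm tour}(1+\|Z_i\|)^{s/t}\Big).$$
By Lemma 5.1, (5.1) and $s/t<\beta-d$, we obtain $\mathbb E\Sigma^2\le Ch^{-d}$. Lemma 5.2 bounds $e_1$, and $e_0$ contributes at most $C/N$. ∎

**Remark 5.4.** Let $h\asymp N^{-1/(d+4)}$. With (3.5), part (a) gives $\mathsf{MISE}=O(N^{-4/(d+4)})$ for $\alpha\ge1/2$. Under the conditions of part (b), the mean integrated absolute error ($\mathsf{MIAE}$) is $O(N^{-2/(d+4)})$. The proof of AKW, Theorem 6.1(a), uses the chain only through these two rates. Its conclusions, with the same tuning, therefore also hold in their non-stationary setting.

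## 6. Importance sampling with KDE proposals

For $\alpha>1/2$, the $\mathsf{MISE}$ bound of AKW does not reach the rate $R$. We instead control the set on which the KDE is much smaller than $p$.

In this section, $K$ is also bounded and satisfies $K\ge c_K$ on $[-c_K,c_K]^d$ for some $c_K\in(0,1]$. The Gaussian kernel qualifies. Partition $\mathbb R^d$ into cells of side $c_Kh$. Let $\bar p(x)$ be the average of $p$ over the cell containing $x$, and put $\sigma=p/\bar p$.

Call a cell $B$ *missed* if it contains fewer than $NP(B)/8$ of the states $Z_1,\dots,Z_N$. Then
$$\hat q_N\ge c\,\bar p\qquad\text{on every cell that is not missed.}\tag{6.1}$$

### 6.1. Local bounds

In this subsection, $a\ge1$ is a free parameter and **constants do not depend on $a$ or $\alpha$**. We impose Assumption 3.1 and one of the following:

- Assumption 3.2 with $\alpha\ge a/(1+a)$, in which case we put $\Theta=a$;
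- Assumption 3.3, in which case we put $\Theta=1$, $e_0=0$ and $e_1=\hat q_N-p_h$.

**Lemma 6.1 (Local effect of dependence).** *For large $N$, there are deterministic functions $b,\bar b\ge1$ and an event $G$ with $\mathbb P(G^c)\le C/N$ such that*
$$\Big(\int p_hb^a\Big)^{1/a}+\Big(\int p\,\bar b^a\Big)^{1/a}\le C\Theta,\tag{6.2}$$
$$\mathbb Ee_1(x)^2\le\frac{Cb(x)p_h(x)}{Nh^d},\tag{6.3}$$
$$\pi(x):=\mathbb P(G,\ \text{the cell of }x\text{ is missed})\le2\exp\Big(-\frac{cNh^d\bar p(x)}{\bar b(x)}\Big).\tag{6.4}$$

**Proof.** Suppose Assumption 3.2 holds. Let $\xi(x)=\sum_{\rm tour}K_h(Z_i,x)$ and $\xi_B=\sum_{\rm tour}\mathbf 1_B(Z_i)$, and define
$$b(x)=\frac{\mathbb E[\ell\,\xi(x)]}{\mathbb E\xi(x)},\qquad\bar b=b_B:=\frac{\mathbb E[\ell\,\xi_B]}{\mathbb E\xi_B}\quad\text{on }B.$$
Jensen's inequality and (5.1) give $p_h(x)b(x)^a\le\mathbb E[\ell^a\xi(x)]$ and $P(B)b_B^a\le\mathbb E[\ell^a\xi_B]$. Integrating the first bound, or summing the second, gives $\mathbb E\ell^{1+a}$. By Lemma 5.1 this is at most $(Ca)^a$, which proves (6.2).

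Since $\xi(x)\le C\ell h^{-d}$ and $p_h\le Ch^{-d}$,
$$\mathbb E\big(\xi(x)+\ell p_h(x)\big)^2\le Ch^{-d}b(x)p_h(x).$$
Lemma 5.2 on the real line, with $r=2$, gives (6.3).

Let $n_0=\lfloor N/(2\mathbb E\ell)\rfloor$ and $G=\{\tau_{n_0}\le N\}$. Chebyshev's inequality and Lemma 5.1 give $\mathbb P(G^c)\le C/N$. For large $N$ we have $n_0\mathbb E\xi_B\ge NP(B)/4$. If $G$ occurs and $B$ is missed, the first $n_0$ tours therefore make at most half their expected number of visits to $B$. Chernoff's bound, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, bounds the probability of this by
$$\exp\Big(-\frac{n_0(\mathbb E\xi_B)^2}{8\,\mathbb E\xi_B^2}\Big)\le\exp\Big(-\frac{NP(B)}{32\,b_B}\Big).$$
Here we used $\xi_B\le\ell$. This proves (6.4).

Under Assumption 3.3, take $b=\bar b=1$ and let $G$ be the sure event. For a stationary chain with pseudo spectral gap $\gamma$, let $F=\sum_{i\le N}f(Z_i)$ and $v=\operatorname{Var}_Pf$. Paulin (2015, Theorems 3.2 and 3.4) shows that $\operatorname{Var}F\le4Nv/\gamma$ and, if $|f|\le1$,
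$$\mathbb P(|F-\mathbb EF|\ge y)\le2\exp\Big(-\frac{c\gamma y^2}{(N+1/\gamma)v+y}\Big)$$
with a universal $c$. Taking $f=K_h(\cdot,x)$ gives (6.3). Taking $f=\mathbf 1_B$ and $y=7NP(B)/8$ gives (6.4). ∎

**Lemma 6.2 (Peaks within cells).** *There is $c_0=c_0(d)\ge1$ such that, for all $A\ge1$,*
$$\int_{\{\sigma>c_0\}}p\,\sigma^{2/d}\le Ch^2,\qquad\int_{\{\sigma>c_0A\}}p^2\le Ch^4A^{-4/d}.$$

**Proof.** See Appendix A. ∎

**Proposition 6.3 (Variance inflation of the defensive KDE).** *Put $\lambda=\Theta/(Nh^d)$, and in this statement and its proof let $t=1-1/a$. For large $N$, $0<\delta\le1/2$ and $A\ge1$,*
$$\Delta(\hat q_{N,\delta})\le C\Big(\delta+\frac1{N\delta}+h^2A^{(1-2/d)_+}+\lambda^{1/(4-t)}+\frac{\sqrt{\mathcal E}}\delta\Big),$$
*where*
$$\mathcal E=h^4A^{-4/d}+\lambda h^{2t}A^{(1-2t/d)_+}+\lambda^{4/(4-t)}.$$

**Proof.** Write $\hat q=\hat q_{N,\delta}$. We bound the right side of (3.2). Since $\hat q\ge\delta\varphi$, every set $F$ satisfies
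$$\int_F\frac{p^2}{\hat q}\le\frac L\delta\Big(\int_Fp^2\Big)^{1/2}.\tag{6.5}$$
The event $G^c$ thus contributes at most $C/(N\delta)$.

On $G$, let $F$ be the union of $\{\sigma>c_0A\}$ and the missed cells. Put
$$D_0=\{\sigma\le c_0\},\qquad D_1=\{c_0<\sigma\le c_0A\}.$$

*Step 1 (The set $F$).* By (6.5) and Jensen's inequality, it suffices to show that $\mathbb E[\mathbf 1_G\int_Fp^2]\le C\mathcal E$. Lemma 6.2 handles $\{\sigma>c_0A\}$, so it remains to integrate $p^2\pi$ over $D_0$ and $D_1$. By (6.4),
$$\pi\le C\Big(\frac{\bar b}{Nh^d\bar p}\Big)^s\qquad\text{for }1\le s\le4/3.\tag{6.6}$$

On $D_1$, take $s=1$ and use $\sigma\le CA^{(1-2t/d)_+}\sigma^{2t/d}$. Since $t+1/a=1$, Hölder's inequality, Lemma 6.2 and (6.2) give
$$\int_{D_1}p^2\pi\le\frac{CA^{(1-2t/d)_+}}{Nh^d}\Big(\int_{D_1}p\,\sigma^{2/d}\Big)^t\Big(\int p\,\bar b^a\Big)^{1/a}\le C\lambda h^{2t}A^{(1-2t/d)_+}.$$

On $D_0$, take $s=4/(4-t)$ and use $\bar p\ge p/c_0$. This choice satisfies $s/a\le1$ and $2-s=s/a+\frac23(1-s/a)$. Hölder's inequality, (6.2) and (3.1) give
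$$\int_{D_0}p^2\pi\le\frac C{(Nh^d)^s}\int(p\,\bar b^a)^{s/a}(p^{2/3})^{1-s/a}\le C\lambda^s.$$

*Step 2 (The complement of $F$).* Here (6.1) gives $p/\hat q\le C\sigma$. By Lemma 6.2, the set $D_1\setminus F$ contributes at most
$$C\int_{D_1}p\,\sigma\le Ch^2A^{(1-2/d)_+}.$$
On $D_0\setminus F$ the weight $p/\hat q$ is bounded, so
$$p\Big(\frac p{\hat q}-1\Big)_+\le C(p-\hat q)_+\le C\big(\delta p+|p-p_h|+|e_0|+\min(p,|e_1|)\big).$$
The first three terms have expected integral at most $C(\delta+h^2+1/N)$.

*Step 3 (The remaining fluctuation).* Where $p_h>2p$, we have $\min(p,|e_1|)\le|p-p_h|$, which is covered by (3.5). Where $p_h\le2p$, put $\theta=1/(4-t)\le1/3$. By (6.3),
$$\mathbb E\min(p,|e_1|)\le p^{1-2\theta}(\mathbb Ee_1^2)^\theta\le\frac C{(Nh^d)^\theta}\,p^{1-2\theta+\theta t}\,(p_hb^a)^{\theta/a}.$$
We have $1-2\theta+\theta t=\frac23(1-\theta/a)$. Hölder's inequality, (3.1) and (6.2) therefore bound the integral by $C\lambda^\theta$. ∎

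### 6.2. Minimax rates

We return to $t$ and $u$ as defined in Section 3.

**Theorem 6.4 (Minimax variance inflation).** *Let $d\ge1$, and let $\mathcal M$ be $\mathcal M_\alpha$ with $0<\alpha\le1$, or $\mathcal M_{\rm gap}$. Suppose $L\ge L_0(d,\alpha)$ and $K$ satisfies the conditions of this section. With $R$ from (3.3), choose*
$$\delta=R,\qquad h=R^{1-u/d}.$$
*Then, for all large $N$,*
$$cR\le\inf_{\text{learners}}\ \sup_{\mathcal M}\Delta(\hat q)\le\sup_{\mathcal M}\Delta(\hat q_{N,\delta})\le CR.$$

**Proof.** The lower bound follows from Theorem 4.1 and (3.2).

For $\alpha\le1/2$, we use the pointwise inequality from the proof of AKW, Theorem 4.7:
$$p\,\Big|\frac p{\hat q_{N,\delta}}-1\Big|\le\frac{p\,|p-\hat q_N|}{\delta\varphi}+\frac{\delta}{1-\delta}|p-\varphi|.$$
Together with Theorem 5.3(a) and (3.5), it gives
$$\Delta\le C\delta^{-1}(N^{-\alpha}h^{-d/2}+h^2)+4\delta.$$
Here $h=\delta=R$ and $N^{-\alpha}=R^{(d+4)/2}$, so $\Delta\le CR$.

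For $1/2<\alpha<1$, apply Proposition 6.3 with $a=\alpha/(1-\alpha)$ and $A=R^{-u}$. For $\mathcal M_1$ and $\mathcal M_{\rm gap}$, apply it with $a=\log N$ and the same $A$. In every case, (3.4) gives $\Theta/N\asymp R^{d+4-t-u}$, and hence $\lambda\asymp R^{4-t}$.

When $a=\log N$, the exponents in the proposition differ from their values at $t=1$ by $O(1/\log N)$. Since $h$, $\lambda$ and $1/A$ lie in $[N^{-1},1]$, this changes only the constants.

It remains to check the terms.

- We have $h^4A^{-4/d}=R^4$ and $\lambda^{1/(4-t)}\asymp R$.
- We have $h^{2t}A^{(1-2t/d)_+}=R^t$, both when $u=t$ and when $u=d/2$. Hence $\mathcal E\asymp R^4$.
- The term $h^2A^{(1-2/d)_+}$ equals $R^{2-u}$ for $d\ge2$ and $R^{2-2u}$ for $d=1$. Both are at most $R$.
- Finally, $1/(N\delta)\le R$, because $R\ge N^{-1/2}$.

Thus $\Delta\le CR$. ∎

**Table 6.1:** Orders of the variance inflation for $d\ge2$ and bounded integrands. Under geometric drift, AKW also assume (KMC).

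| Auxiliary chain | Upper bound of AKW | Minimax order |
|---|---|---|
| Drift, $\alpha<1/2$ | not covered | $N^{-2\alpha/(d+4)}$ |
| Drift, $\alpha=1/2$ | not covered | $N^{-1/(d+4)}$ |
| Drift, $1/2<\alpha<1$ | not covered | $N^{-1/(d+2/\alpha)}$ |
| Geometric drift | $N^{-1/(2d+4)}$ | $(\log N/N)^{1/(d+2)}$ |
| Spectral gap | $N^{-1/(d+4)}$ | $N^{-1/(d+2)}$ |

The last four classes share the KDE bound $\mathsf{MISE}=O(N^{-4/(d+4)})$, yet their minimax IS rates all differ.

The result also determines the remainder term in absolute error bounds of the form used by AKW.

**Corollary 6.5 (Mean absolute error).** *In the setting of Theorem 6.4, the defensive KDE satisfies*
$$\mathbb E|\mathcal I_n(f)-\mathcal I(f)|\le n^{-1/2}\big(\operatorname{Var}_P[f]^{1/2}+C\sqrt R\big)$$
*for all $n$ and all $|f|\le1$. For every learner, some model in $\mathcal M$ satisfies*
$$\liminf_{n\to\infty}\sqrt n\,\mathbb E|\mathcal I_n(1)-1|\ge c\sqrt R.$$
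*In particular, the remainder $N^{-1/(2d+8)}$ in AKW, Theorem 6.1(a)(ii), is valid and optimal over $\mathcal M_{1/2}$.*

**Proof.** The upper bound follows from Jensen's inequality.

For the lower bound, first fix a positive proposal $q$ and a finite partition of $\mathbb R^d$. Condition each weight $p(X_j)/q(X_j)$ on the part containing $X_j$. This can only decrease the mean absolute error, and it leaves bounded i.i.d. summands. Applying the central limit theorem and taking the supremum over partitions gives
$$\liminf_{n\to\infty}\sqrt n\,\mathbb E|\mathcal I_n(1)-1|\ge\Big(\frac2\pi\,\chi^2(p\|q)\Big)^{1/2}.$$
Now apply Fatou's lemma in the model supplied by Theorem 4.1. ∎

**Remark 6.6 (Scope).** The obstruction also affects self-normalized IS. If $f=\pm1$ and $\mathcal I(f)=0$, its asymptotic variance given $\hat q$ is $1+\chi^2(p\|\hat q)$ whenever this is finite, so Theorem 4.1 applies to it.

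As usual for minimax bounds, the hard models depend on $N$. The lower bounds do not cover learners that evaluate $p$ at additional points of their own choice. We make no optimality claim for the undefended bounds of AKW, or for the subclass of $\mathcal M_1$ on which (KMC) holds uniformly.

## A. Omitted Proofs

**Proof of Lemma 5.1.** We follow the supermartingale method of Douc et al. (2004) and track the dependence on $r$. We may assume $\alpha=1-1/r$.

Let $\tilde T(x,\cdot)=T(x,\cdot)-\mathbf 1_J(x)\nu/L$ be the kernel killed at regeneration, and put
$$\tilde V=2L^2+V\mathbf 1_{J^c}+\mathbf 1_J.$$
On $J$, we have $\tilde T[\tilde V]\le2L^2(1-1/L)+L=\tilde V-L-1$. Outside $J$, we have $\tilde T[\tilde V]\le\tilde V-V^\alpha/L$ and $\tilde V\le3L^2V$. Hence, with $\gamma=1/(3L^3)$,
$$\tilde T[\tilde V]\le\tilde V-\gamma\tilde V^\alpha\qquad\text{everywhere.}$$
By concavity of $v\mapsto v^{1/r}$, this implies $(\tilde T[\tilde V])^{1/r}\le\tilde V^{1/r}-\gamma/r$.

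Let $Y_j=\tilde V(Z_{j+1})\mathbf 1_{\{\tau_0>j\}}$. For $y\ge0$, the function $v\mapsto(v^{1/r}+y)^r$ is increasing and concave. Jensen's inequality therefore shows that
$$\Big(Y_j^{1/r}+\frac\gamma r(j\wedge\tau_0)\Big)^r,\qquad j\ge0,$$
is a supermartingale. It follows that
$$\mathbb E[\tau_0^r\mid Z_1=x]\le(r/\gamma)^r\,\tilde V(x)\qquad\text{for every }x.$$
In particular, regeneration is certain and $J$ is nonempty. For $x\in J$, (SSC) gives $\int V\,d\nu\le L\,T[V](x)\le L^2$. Integrating the last display against the law of $Z_1$ and against $\nu$ proves both moment bounds. ∎

**Proof of Lemma 6.2.** For a cube $B$ of side $w$, let $\Pi_B$ be the $L^2(B)$ projection onto affine functions, and put $v_B=p-\Pi_Bp$. Since $p\ge0$, scaling gives
$$|\Pi_Bp|\le c_1w^{-d}P(B)\qquad\text{on }B,\tag{A.1}$$
with $c_1=c_1(d)\ge1$. Set $c_0=2c_1$.

We use two standard facts on the unit cube. The Bramble–Hilbert lemma (Brenner and Scott, 2008, Lemma 4.3.8) gives
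$$\|v_B\|_{W^{2,q}}\le C\|\nabla^2p\|_{L^q},\qquad q=1,2.$$
The Gagliardo–Nirenberg inequality (Adams and Fournier, 2003, Theorem 5.8) gives
$$\int|v|^{1+2/d}\le C\|v\|_{W^{2,1}}\|v\|_{L^1}^{2/d}.$$
Rescaling, and using $\|v_B\|_{L^1(B)}\le CP(B)$, we obtain
$$\int_B|v_B|^{1+2/d}\le CP(B)^{2/d}\int_B|\nabla^2p|,\qquad\int_Bv_B^2\le Cw^4\int_B|\nabla^2p|^2.\tag{A.2}$$

Let $B$ be a cell. By (A.1), $p\le2|v_B|$ on $B\cap\{\sigma>c_0\}$. Divide the first inequality in (A.2) by $\bar p^{2/d}=P(B)^{2/d}(c_Kh)^{-2}$ and sum over the cells. This proves the first claim.

For the second, divide each cell into $\lfloor A^{1/d}\rfloor^d$ equal subcubes $B'$. Their side is at most $2hA^{-1/d}$, and (A.1) gives $|\Pi_{B'}p|\le c_1A\bar p$. Hence $p\le2|v_{B'}|$ on $B'\cap\{\sigma>c_0A\}$. Summing the second inequality in (A.2) over all subcubes proves the claim. ∎
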